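\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\allowdisplaybreaks

\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Entropy Asymptotics\\ of a Random Geometric Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hard random geometric graph (RGG) $G_m$ joins two of $m$ independent uniform points whenever their distance is at most $r$. Vippathalla, Coon and Badiu proved that on the unit torus $\T^d$, with $d$ and $0<r\le 1/4$ fixed, its entropy satisfies $H(G_m)\sim dm\log_2 m$. We give a short, elementary proof. The positions of the points, rounded to a grid of spacing $1/m$, have entropy exactly $dm\log_2 m$, and two first-moment counts show that $H(G_m)$ differs from this by $O(m)$. The proof works for every fixed $0<r<\sqrt d/2$. In that range it also shows that the unlabelled graph has entropy $(d-1)m\log_2 m+O(m)$. With one more lemma, it gives the leading term of $H(G_m)$ on the unit cube $[0,1]^d$ for every fixed $0<r<\sqrt d$.
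\end{abstract}

\section{Introduction}\label{sec:intro}
Links in a spatial network, such as a network of radio transmitters, tend to join nodes that are close together. The basic model of this effect is the hard random geometric graph (RGG) \cite{penrose}: $m$ nodes are placed at random in a $d$-dimensional domain, and two of them are linked when their distance is at most a connection range $r$. The entropy $H(G_m)$ of this graph determines, to within one bit, the least expected length of a prefix-free code that stores it \cite{cover}.

Entropy asymptotics have been obtained for unlabelled Erd\H{o}s--R\'enyi graphs \cite{choi}, stochastic block models \cite{abbe} and soft RGGs \cite{coon}, and hard RGGs in one dimension were studied in \cite{badiu,paton}. For hard RGGs in any fixed dimension, the main theorem of Vippathalla, Coon and Badiu \cite[Thm.~6]{vcb} states that $H(G_m)\sim dm\log_2 m$ on the unit torus $\T^d$ when $0<r\le 1/4$. Their upper bound follows McDiarmid and M\"uller \cite{mm} in counting all geometric graphs with Warren's theorem on sign patterns of polynomials \cite{warren}. They give two proofs of the lower bound. The first rests on a theorem of Richey and Sarkar about intersections of random balls \cite{richey}. The second \cite[App.~C]{vcb} estimates the volume of the crescents between two balls and integrates against the distribution of the distance between their centres.

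In this paper, we obtain both bounds by comparing the graph with the node positions rounded to a grid of spacing $1/m$. The rounded positions settle all but $O(m)$ edges on average. Conversely, the graph and the rounding errors determine the rounded positions up to $O(m)$ bits. This gives
\[
H(G_m)=dm\log_2 m+O(m)
\]
on $\T^d$ for every fixed $0<r<\sqrt d/2$. Only basic properties of entropy are quoted. The volume of a spherical shell replaces Warren's theorem, and one Fourier coefficient and a geometric series replace the geometry of intersecting balls. We then apply the same argument to the unit cube and to the structural entropy.

Several ingredients come from earlier work. Conditioning on discretized positions is Janson's method for bounding the entropy of graphon models \cite[Thm.~D.5]{janson}. Baker et al.\ applied it to soft RGGs \cite{baker}. Loehde-Woolard and Meyer \cite{lwm} extended it to graphons that are H\"older continuous on polytopes, counting separately the cells that meet a discontinuity, and deduced an $O(m\log m)$ bound for the hard RGG on $[0,1]$. Our upper bound is an instance of this method. Our lower bound takes from \cite[Apps.~A and~C]{vcb} the exposure of one vertex at a time and the formula for the probability that two locations have the same neighbours. Lemma~\ref{lem:torus} uses the classical bound on a Fourier coefficient by the $L^1$ modulus of continuity \cite[Ch.~I]{katznelson}.

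\section{Preliminaries}\label{sec:prelim}
The domain $D$ is either the cube $[0,1]^d$ with the Euclidean distance $\rho(x,y)=\|x-y\|$, or the torus $\T^d=\mathbb{R}^d/\Z^d$ with $\rho(x,y)=\min_{z\in\Z^d}\|x-y+z\|$. Thus the toroidal distance is the norm of the representative of $y-x$ in $[-\frac12,\frac12)^d$. We also write $\|t\|_1=\sum_j|t_j|$.

Let $X_1,\dots,X_m$ be independent and uniform on $D$. The graph $G_m$ has vertex set $\{1,\dots,m\}$, and distinct vertices $i,j$ are adjacent if and only if $\rho(X_i,X_j)\le r$. Put
\[
B_x=\{z\in D:\rho(x,z)\le r\},\quad \delta(x,y)=\vol(B_x\triangle B_y).
\]
So $\delta(x,y)$ is the probability that a uniform point is within range of exactly one of $x$ and $y$. Throughout, $d\ge1$ and $r>0$ are fixed, implied constants may depend on them, and logarithms are to base $2$.

\subsection{Entropy and rounded positions}
We use the chain rule, the fact that conditioning does not increase entropy, and the following \emph{list bound} \cite[Ch.~2]{cover}. If $Y$ always belongs to a finite list that is determined by $Z$ and has $L=L(Z)$ entries, then
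\begin{equation}\label{eq:list}
H(Y\mid Z)\le \ex[\log L]\le\log\ex[L].
\end{equation}

In both domains we may take $X_i\in[0,1)^d$. Let $\Lambda=\{0,\frac1m,\dots,\frac{m-1}{m}\}^d$ and write
\[
X_i=Q_i+U_i,\qquad Q_i\in\Lambda,\quad U_i\in[0,1/m)^d.
\]
The rounded positions $Q=(Q_1,\dots,Q_m)$ are uniform on $\Lambda^m$ and independent of the rounding errors $U=(U_1,\dots,U_m)$. Hence $H(Q)=H(Q\mid U)=dm\log m$. By the chain rule,
\begin{align*}
H(G_m)&\le H(Q)+H(G_m\mid Q),\\
H(Q\mid U)&\le H(G_m)+H(Q\mid G_m,U),
\end{align*}
and therefore
\begin{equation}\label{eq:sandwich}
-H(Q\mid G_m,U)\le H(G_m)-dm\log m\le H(G_m\mid Q).
\end{equation}

\section{Entropy of an RGG}\label{sec:results}
\subsection{The unit torus $\T^d$}
The torus has diameter $\sqrt d/2$, so $G_m$ is complete when $r\ge\sqrt d/2$. For all smaller ranges, both ends of \eqref{eq:sandwich} are $O(m)$.

\begin{theorem}\label{thm:upper}
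On $\T^d$, and also on $[0,1]^d$, for every fixed $r>0$,
\[
H(G_m\mid Q)=O(m).
\]
\end{theorem}
\begin{proof}
See Section~\ref{proof:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
On $\T^d$, for every fixed $0<r<\sqrt d/2$,
\[
H(Q\mid G_m,U)=O(m).
\]
\end{theorem}
\begin{proof}
See Section~\ref{proof:lower}.
\end{proof}

Both proofs apply \eqref{eq:list}. The first lists the graphs that are compatible with the rounded positions, and the second lists the positions of a vertex that are compatible with its edges. Substituting the two bounds in \eqref{eq:sandwich} gives the main result.

\begin{theorem}\label{thm:main}
On $\T^d$, for every fixed $0<r<\sqrt d/2$,
\[
H(G_m)=dm\log m+O(m).
\]
\end{theorem}

This contains \cite[Thm.~6]{vcb}, and confirms the conjecture made there for $1/4<r<\sqrt d/2$.

\subsection{The unit cube $[0,1]^d$}
In the cube, some points may be within range of the whole domain. They form the \emph{core}
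\[
K=\{x\in[0,1]^d: B_x=[0,1]^d\},
\]
which is the set of points of the cube within distance $r$ of all $2^d$ corners. Moving a vertex inside $K$ does not change the graph, and to leading order this is the only effect of the boundary.

\begin{theorem}\label{thm:cube}
On $[0,1]^d$, for every fixed $0<r<\sqrt d$,
\[
H(G_m)\sim(1-\vol(K))\,dm\log m.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cube}.
\end{proof}

If $r\le\sqrt d/2$, then $\vol(K)=0$. If $d=1$ and $r\ge1/2$, then $K=[1-r,r]$ and the constant is $2(1-r)$. So we also recover the one-dimensional result \cite[Thm.~3]{vcb}.

For $r>\sqrt d/2$, the formula conjectured in \cite{vcb} has, in place of $K$, the set $K'\subseteq K$ of points of the cube within distance $s=r-\sqrt d/2$ of its centre. When $d\ge2$, some interior point $x$ of the cube is at distance exactly $s$ from the centre and lies on no main diagonal. The triangle inequality through the centre is then strict, so $x$ is at distance less than $r$ from every corner. Hence $K$ contains a neighbourhood of $x$, and $\vol(K)>\vol(K')$. The conjectured constant is therefore too large when $d\ge2$ and $\sqrt d/2<r<\sqrt d$, and it is correct in all other cases.

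\subsection{Structural entropy}
The structure $S_m$ of $G_m$ is its isomorphism class \cite{choi}. A lower bound on $H(S_m)$ for $r\le1/4$ was derived in \cite[Cor.~1]{vcb}. Rounding also supplies a matching upper bound.

\begin{corollary}\label{cor:structure}
On $\T^d$, for every fixed $0<r<\sqrt d/2$,
\[
H(S_m)=(d-1)m\log m+O(m).
\]
\end{corollary}
\begin{proof}
See Section~\ref{proof:structure}.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:upper}: Upper bound}\label{proof:upper}
Rounding changes the distance between two vertices by at most $\varepsilon=2\sqrt d/m$. Call a pair $\{i,j\}$ \emph{borderline} if $|\rho(Q_i,Q_j)-r|\le\varepsilon$, and let $N$ be the number of such pairs. The vector $Q$ determines which pairs are borderline, and whether each of the other pairs is an edge. It therefore leaves at most $2^N$ possible graphs.

A borderline pair satisfies $|\rho(X_i,X_j)-r|\le2\varepsilon$. Given $X_i$, this confines $X_j-X_i$ (on the torus, its representative in $[-\frac12,\frac12)^d$) to the Euclidean shell $r-2\varepsilon\le\|z\|\le r+2\varepsilon$, whose volume is $O(1/m)$. By \eqref{eq:list},
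\begin{equation}\label{eq:N}
H(G_m\mid Q)\le\ex[N]\le\binom m2\cdot O(1/m)=O(m),
\end{equation}
which proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bound}\label{proof:lower}
We first show that moving a vertex flips a given edge with probability at least proportional to the displacement.

\begin{lemma}\label{lem:torus}
On $\T^d$ with $0<r<\sqrt d/2$, there is $c>0$ such that $\delta(x,x+t)\ge c\|t\|_1$ for all $x$ and all $t\in[-\frac12,\frac12)^d$.
\end{lemma}
\begin{proof}
By translation invariance we may take $x=0$. Let $a=\int_{B_0}e^{2\pi\ii z_j}\,dz$, which by symmetry does not depend on the coordinate $j$. The same integral over $B_t=B_0+t$ equals $e^{2\pi\ii t_j}a$. Since the integrand has modulus one,
\[
\delta(0,t)\ge|e^{2\pi\ii t_j}a-a|=2|a|\,|\sin\pi t_j|\ge4|a|\,|t_j|.
\]
Averaging over $j$ gives the inequality with $c=4|a|/d$.

It remains to check that $a\ne0$. View $B_0$ as a subset of $[-\frac12,\frac12)^d$. Each line parallel to the $j$th axis meets it in a centred interval of some length $\ell\in[0,1]$, and so contributes $\sin(\pi\ell)/\pi\ge0$ to the integral. The line through $(r/\sqrt d,\dots,r/\sqrt d)$ has $\ell=2r/\sqrt d\in(0,1)$, so it and all nearby lines contribute positive amounts. Hence $a>0$.
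\end{proof}

Given $G_m$ and $U$, we now reveal $Q_1,Q_2,\dots$ in turn. Let $1\le k<m$. Once $Q_1,\dots,Q_k$ are revealed, we know $X_1,\dots,X_k$, and we know that $X_{k+1}$ lies in the shifted grid $\Lambda+U_{k+1}$. Call a point $y$ of this grid a \emph{candidate} if, for every $i\le k$,
\[
X_i\in B_y\iff i\text{ is adjacent to }k+1\text{ in }G_m.
\]
Let $L_k$ be the number of candidates. The list of candidates is determined by $(G_m,U,Q_1,\dots,Q_k)$ and contains $X_{k+1}=Q_{k+1}+U_{k+1}$. As $H(Q_1)=d\log m$, the chain rule and \eqref{eq:list} give
\begin{equation}\label{eq:chain}
H(Q\mid G_m,U)\le d\log m+\sum_{k=1}^{m-1}\ex[\log L_k].
\end{equation}

Condition on $X_{k+1}=x$ alone, which fixes the shifted grid. A grid point $y$ is a candidate exactly when none of $X_1,\dots,X_k$ falls in $B_x\triangle B_y$. This has probability $(1-\delta(x,y))^k\le e^{-k\delta(x,y)}$. The differences $y-x$, represented in $[-\frac12,\frac12)^d$, are distinct points of $\frac1m\Z^d$. By Lemma~\ref{lem:torus},
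\begin{align}
\ex[L_k\mid X_{k+1}=x]&\le\sum_{z\in\Z^d}e^{-ck\|z\|_1/m}\nonumber\\
&=\Big(1+\frac{2}{e^{ck/m}-1}\Big)^d\le\Big(\frac{Cm}{k}\Big)^d,\label{eq:candidates}
\end{align}
where $C=1+2/c$, and the last step uses $e^u-1\ge u$ and $k\le m$. Finally, $\prod_{k=1}^{m-1}(m/k)=m^m/m!\le e^m$, so \eqref{eq:chain}, \eqref{eq:candidates} and Jensen's inequality yield
\[
H(Q\mid G_m,U)\le d\log m+dm\log(eC)=O(m).
\]
This proves Theorem~\ref{thm:lower}, and with it Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:structure}: Structural entropy}\label{proof:structure}
As in \cite{vcb}, a structure has at most $m!\le m^m$ labellings, so $H(S_m)\ge H(G_m)-m\log m$. Theorem~\ref{thm:main} then gives the lower bound.

For the upper bound, relabel the vertices so that their rounded positions are in lexicographic order. The sorted sequence takes at most $\binom{m^d+m-1}{m}\le(2em^{d-1})^m$ values. As in Section~\ref{proof:upper}, it leaves at most $2^N$ possibilities for the relabelled graph, and hence for $S_m$. Thus $H(S_m)\le m\log(2em^{d-1})+\ex[N]$, and \eqref{eq:N} completes the proof.

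\section{Conclusion}\label{sec:conclusion}
For fixed $d$ and $0<r<\sqrt d/2$, the entropy of a hard RGG on $\T^d$ equals, up to $O(1)$ bits per vertex, that of its node positions at resolution $1/m$. The proof contains a code that attains this. An encoder that knows the positions sends $Q$ and then one bit for each borderline pair, using $dm\log m+O(m)$ bits on average. We have not addressed efficient encoding from the graph alone, the coefficient of the linear term, or connection ranges that vary with $m$.

\appendices
\section{Proof of Theorem~\ref{thm:cube}: The unit cube}\label{app:cube}
Here $D=[0,1]^d$ and $0<r<\sqrt d$. The results on the torus do not use this appendix. Put $\kappa=\vol(K)$. Since $K$ is closed and contains no corner, $\kappa<1$.

\subsection{Upper bound}
We set aside the vertices in the core, as is done for the smaller set $K'$ in \cite[Thm.~1]{vcb}. Let $Q_i^*$ be a special symbol $*$ if $X_i\in K$, and let $Q_i^*=Q_i$ otherwise. Then $H(Q_i^*)\le1+(1-\kappa)d\log m$. A starred vertex is adjacent to all others, so $Q^*=(Q_1^*,\dots,Q_m^*)$ leaves undecided only the borderline pairs of unstarred vertices. By \eqref{eq:list} and \eqref{eq:N},
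\[
H(G_m)\le H(Q^*)+\ex[N]\le(1-\kappa)dm\log m+O(m).
\]

\subsection{Lower bound}
The following lemma takes the place of Lemma~\ref{lem:torus}. For $x\in D$, define
\[
\gamma(x)=\inf_{y\in D\setminus\{x\}}\frac{\delta(x,y)}{\|y-x\|_1}.
\]
Since $\delta$ is continuous, $\gamma$ is upper semicontinuous, and in particular measurable.

\begin{lemma}\label{lem:cube}
If $x\in D\setminus K$, then $\gamma(x)>0$.
\end{lemma}
\begin{proof}
The open cube contains points at distance less than $r$ from $x$, and points at distance more than $r$. It therefore contains a point $z$ with $\|z-x\|=r$. If $\delta(x,y)=0$, then the balls $B_x$ and $B_y$ coincide near $z$. Their outward normals $(z-x)/r$ and $(z-y)/r$ then agree, so $y=x$. By continuity and compactness, it remains to bound the ratio for $y=x+t$ with $t$ small.

Choose $\eta\in(0,r)$ and a neighbourhood $\Theta$ of $(z-x)/r$ in the unit sphere such that $x+s\theta\in D$ whenever $\theta\in\Theta$ and $|s-r|\le\eta$. Let $\|t\|\le\eta$ and $\theta\in\Theta$. The ray $\{x+s\theta:s\ge0\}$ leaves the ball of radius $r$ about $x$ at $s=r$. It leaves the ball about $x+t$ at
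\begin{align*}
s&=\langle t,\theta\rangle+\sqrt{r^2-\|t\|^2+\langle t,\theta\rangle^2}\\
&=r+\langle t,\theta\rangle+O(\|t\|^2),
\end{align*}
which is within $\eta$ of $r$ by the triangle inequality. The open segment between the two exit points lies in $B_x\triangle B_{x+t}$. In polar coordinates about $x$, we obtain
\[
\delta(x,x+t)\ge(r-\eta)^{d-1}\int_\Theta|\langle t,\theta\rangle|\,d\theta-O(\|t\|^2),
\]
where $d\theta$ is surface measure (counting measure if $d=1$). The integral vanishes only at $t=0$, so it is a norm in $t$ and is at least a positive multiple of $\|t\|_1$. For small $t$ it dominates the error term.
\end{proof}

Fix $c>0$, and put $C=1+2/c$ and $p_c=\vol\{x:\gamma(x)<c\}$. Define candidates as in Section~\ref{proof:lower}, so that \eqref{eq:chain} holds unchanged. If $\gamma(x)\ge c$, then \eqref{eq:candidates} holds too, with $y-x$ now the ordinary difference. For all other $x$ we use $L_k\le m^d$. Hence
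\[
\ex[\log L_k]\le d\log(Cm/k)+p_c\,d\log m.
\]
Summing over $k$ and applying \eqref{eq:sandwich} gives
\[
\liminf_{m\to\infty}\frac{H(G_m)}{dm\log m}\ge1-p_c.
\]
As $c\downarrow0$, $p_c$ decreases to $\vol\{x:\gamma(x)=0\}$, which is at most $\kappa$ by Lemma~\ref{lem:cube}. This matches the upper bound and proves Theorem~\ref{thm:cube}.

\end{document}
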